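# Sharp Structure-Agnostic Rates for Nonlocal Functionals: Optimality of Second-Order Debiasing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax error of estimating a functional from black-box nuisance estimates, without assuming that the problem splits along a covariate. For every quadratic functional, the error is the classical modulus of continuity plus a second modulus, which measures how well the Hessian can be approximated by Hilbert–Schmidt kernels. A second-order debiasing estimator attains it. When the nuisances describe orthogonal components of the law, the formula holds at every sample size, with constants that do not depend on the functional. For arbitrary linear nuisance maps it holds up to one logarithm, which we show is necessary. It extends to every smooth functional whose cubic remainder is no larger than the formula. A product of nuisance errors in the quadratic bias turns out to be unavoidable at all sample sizes exactly when its Hessian block is non-compact. The two regimes of Jin and Syrgkanis (2025) are the endpoints of a continuum, inside which first-order debiasing is polynomially suboptimal. The lower bound combines a second-order information inequality with the truncation argument behind Grothendieck's inequality.

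## 1 Introduction

Let $O_1,\dots,O_n$ be i.i.d. draws from an unknown law $P$. We want to estimate a real parameter $\chi(P)$, and we hold estimates $\hat\gamma_j$ of nuisance functions $\gamma_j(P)$. All that we know about their quality is
$$\|\hat\gamma_j-\gamma_j(P)\|\le\epsilon_j,\qquad j=1,\dots,J.\tag{1}$$
This is the structure-agnostic model of Balakrishnan et al. (2023). Jin and Syrgkanis (2025) study it for linear functionals of a generalized regression $\gamma$ with debiasing weight $\alpha$. They show that first-order debiasing, or double machine learning (DML), is minimax, with rate
$$n^{-1/2}+\epsilon_\gamma\epsilon_\alpha\qquad\text{or}\qquad n^{-1/2}+\epsilon_\gamma\epsilon_\alpha+\epsilon_\gamma^2.\tag{2}$$
Their theory is *local*. It needs an atomless covariate $Z_1$ such that the nuisances at $z_1$ depend only on the slice of the law at $z_1$. They ask for a unified theory covering more functionals. The following targets couple different covariate values and have no such slices.

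**Example 1.1 (Spatial association of treatment effects).** Let $\tau(x)$ be the conditional treatment effect at location $x$ and $W$ a spatial weight, such as a power of inverse distance. The target is $\iint W(x-x')\tau(x)\tau(x')\,dx\,dx'$.

**Example 1.2 (Noisy policy under covariate shift).** A policy displaces the covariates of a target population $Q$ by independent noise with law $W$. The mean outcome $\mathbb E_Q[(W*\gamma)(Z)]$ is a linear functional of the regression $\gamma$.

**Contributions and main message.** We give one formula for the minimax error, valid for local and nonlocal functionals alike.

- Second-order debiasing with a suitable kernel is minimax for every quadratic functional, and for smooth functionals whose cubic remainder does not dominate (Theorems 5.1 and 6.1).
- For quadratic functionals, we give a necessary and sufficient condition for first-order debiasing to be optimal (Corollary 6.3).
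- When a Hessian block has bounded singular functions, its DML term $\epsilon_j\epsilon_k$ is multiplied by the root mean square of its top $(n\epsilon_j\epsilon_k)^2$ singular values (Corollary 6.2).

The gains over DML use no smoothness or sparsity of the nuisances. They come from the known form of the estimand.

Earlier structure-agnostic lower bounds treat local functionals (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024, 2025). Faster rates have been obtained under independent treatment noise (Jin et al., 2025), added smoothness (Bonvini et al., 2024), or access to the learner's hypothesis class (Gu et al., 2026; Gu, 2026). Our estimator is a second-order estimator in the sense of Robins et al. (2008). Liu et al. (2026) show that such estimators can dominate DML at an unchanged minimax rate. Chernozhukov and Shi (2026) and Escanciano and Terschuur (2026) show that no square-integrable kernel cancels a local product bias exactly. Our lower bound says that approximation by such kernels limits *all* estimators.

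For linear functionals on convex models, the modulus of continuity determines the rate (Donoho and Liu, 1991). The sharp results that we know for quadratic functionals concern particular smoothness classes (Bickel and Ritov, 1988; Robins et al., 2009), or problems that are diagonal in one basis (Donoho and Nussbaum, 1990). Juditsky and Nemirovski (2020) estimate general quadratic forms by convex programming, but we know of no matching lower bound. On some convex sets, quadratic estimators are suboptimal (Cai and Low, 2005).

**Technical contributions.** We apply an information inequality of Bhattacharyya (1946) type along a Gaussian interpolation (Price, 1958). To keep the perturbations bounded, we adapt the truncation proof of Grothendieck's inequality (see Vershynin, 2018, §3.5). The new step is to combine these tools so that the bound matches the dual of the kernel approximation problem.

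### 1.1 Notation

Norms and inner products are those of $L^2$ unless marked otherwise. An operator is identified with its kernel, so $\|K\|_{\rm HS}$ is the $L^2$ norm of the kernel. We write $(u\otimes v)(x,y)=u(x)v(y)$ and $\langle A,\sum_i u_i\otimes v_i\rangle=\sum_i\langle u_i,Av_i\rangle$. Throughout, $n\ge4$, and the minimax error over a model $\mathcal M$ is
$$\mathfrak M_n=\inf_T\sup_{P\in\mathcal M}\big(\mathbb E_P(T-\chi(P))^2\big)^{1/2}.$$
For a bounded sequence $(\sigma_i)$, put
$$\bar\sigma(M)=\sup_{|I|\le M}\Big(\frac1M\sum_{i\in I}\sigma_i^2\Big)^{1/2}.$$

## 2 Overview of our contributions

### 2.1 The main result in brief

Let $\hat P$ be the law fitted by the black boxes, and let $\mathcal U$ be the set of perturbations $h=dP/d\hat P-1$ allowed by (1). Write $\langle h,Ah\rangle$ for the quadratic term in the expansion of $\chi$ at $\hat P$.

**Theorem 2.1 (Informal).** Apart from the usual first-order term and the cubic remainder, the minimax error is
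$$\min_K\Big\{\sup_{u,v\in\mathcal U}|\langle u,(A-K)v\rangle|+\frac{\|K\|_{\rm HS}}n\Big\}.$$

The choice $K=0$ gives DML. Any other $K$ is the kernel of a U-statistic that estimates part of the bias of DML.

### 2.2 The main technical difficulty

By duality, a large value of this minimum yields a mixture of perturbations whose second moment is small in Hilbert–Schmidt norm. That mixture may still be easy to detect. For example, a uniformly chosen one of $n^2$ orthogonal perturbations can be found by scanning. So it cannot serve as a fuzzy hypothesis.

A Gaussian field with the same second moment is a better candidate. But it is unbounded, it leaves $\mathcal U$, and $\chi$ need not concentrate under it. Section 6.2 explains how we deal with these three problems.

## 3 Optimality of second-order debiasing: the treatment effect case

We begin with Example 1.1. Let $X$ be uniform on the torus $[0,1)^d$ and let $D,Y\in\{0,1\}$. Put $m(x)=\mathbb E[D\mid X=x]$, $g(a,x)=\mathbb E[Y\mid D=a,X=x]$ and $\tau=g(1,\cdot)-g(0,\cdot)$. The estimates $\hat m,\hat g$ take values in $[c,1-c]$. The model, which is the one Jin and Syrgkanis use for the average treatment effect (ATE), consists of all $(m,g)$ with
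$$\|m-\hat m\|\le\epsilon_m,\qquad \|g(a,\cdot)-\hat g(a,\cdot)\|\le\epsilon_g\quad(a=0,1).$$

For a symmetric finite signed measure $W$, the target is $\theta=\langle\tau,W*\tau\rangle$. Convolution with $W$ is diagonal in the real trigonometric basis $(e_i)$. Call its eigenvalues $\sigma_i$, and set
$$\hat w=W*\hat\tau,\qquad \psi=\frac{D-\hat m(X)}{\hat m(X)(1-\hat m(X))}\big(Y-\hat g(D,X)\big).$$
For a finite index set $I$, let $W_I=\sum_{i\in I}\sigma_i\,e_i\otimes e_i$ and
$$\hat\theta_I=\langle\hat\tau,\hat w\rangle+\frac2n\sum_t\hat w(X_t)\psi_t+\frac1{n(n-1)}\sum_{t\ne t'}W_I(X_t,X_{t'})\psi_t\psi_{t'}.$$

**Theorem 3.1 (Upper bound).** The root mean squared error of $\hat\theta_I$ is at most a constant times
$$n^{-1/2}+\epsilon_m\epsilon_g+\epsilon_g^2\sup_{i\notin I}|\sigma_i|+n^{-1}\Big(\sum_{i\in I}\sigma_i^2\Big)^{1/2}.$$
The constant depends only on $c$ and $\|W\|_{\rm TV}$.

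**Theorem 3.2 (Minimax rate).** Suppose $\hat w\ne0$, $0<\epsilon_m\le1$ and $n^{-1/2}\le\epsilon_g\le1$. Then
$$\mathfrak M_n\asymp n^{-1/2}+\epsilon_m\epsilon_g+\epsilon_g^2\,\bar\sigma\big(\lceil n^2\epsilon_g^4\rceil\big),\tag{3}$$
and some $\hat\theta_I$ attains this rate. The constants depend only on $c$, $\|W\|_{\rm TV}$ and $\|\hat w\|_1$.

The proofs are in Appendix E.1.

If $W$ has a square-integrable density, (3) is the first rate in (2). If $W$ is the point mass at zero, it is the second. Now let $\sigma_i\asymp i^{-\beta}$ with $0<\beta<1/2$, as for the periodic Bessel kernel with singularity $|x|^{-(1-\beta)d}$. Then
$$\mathfrak M_n\asymp n^{-1/2}+\epsilon_m\epsilon_g+\epsilon_g^2\,(n\epsilon_g^2)^{-2\beta}.$$
The DML estimator $\hat\theta_\varnothing$ has worst-case bias at least of order $\epsilon_g^2$, as one sees by perturbing $g(1,\cdot)$ along one $e_i$. It therefore needs $\epsilon_g\lesssim n^{-1/4}$ for a root-$n$ rate. The true requirement is
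$$\epsilon_m\epsilon_g\lesssim n^{-1/2}\quad\text{and}\quad\epsilon_g\lesssim n^{-(1-4\beta)/(4-8\beta)}.$$
The choice $I=\{i\le n^{1/(1-2\beta)}\}$ gives the root-$n$ rate throughout this region, without knowledge of the error levels.

## 4 A general framework for structure-agnostic estimation

### 4.1 Uncertainty sets

Following Jin and Syrgkanis, we anchor the estimates at a law $\hat P$, so that $\hat\gamma_j=\gamma_j(\hat P)$. Write $P_h=(1+h)\hat P$ and $\hat{\mathbb E}$ for expectation under $\hat P$.

Let $\Pi$ be an orthogonal projection of $L^2(\hat P)$ with $\Pi1=0$ and $\|\Pi\|_{L^\infty\to L^\infty}\le C_\Pi$, where $C_\Pi\ge1$. Call its range $\mathcal H$. The unrestricted model has $\Pi h=h-\hat{\mathbb E}h$. A known covariate law gives $\Pi h=h-\hat{\mathbb E}[h\mid X]$.

Let $L_1,\dots,L_J$ be arbitrary linear maps of norm at most one from $\mathcal H$ into Hilbert spaces. For $0<\epsilon_j\le b$, define
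$$\mathcal U=\{h\in\mathcal H:\|h\|_\infty\le b,\ \|L_jh\|\le\epsilon_j\text{ for all }j\},\qquad\mathcal M=\{P_h:h\in\mathcal U,\ h\ge-1\}.$$

Linear maps suffice for nuisances defined by risk minimization. Suppose $\gamma(P)$ minimizes $\mathbb E_P\ell(O,\gamma)$ over a Hilbert space, and this risk is uniformly strongly convex with Lipschitz gradient. Then
$$\|\gamma(P_h)-\hat\gamma\|\asymp\|\nabla_\gamma\mathbb E_{P_h}\ell(O,\hat\gamma)\|.$$
The gradient is exactly linear in $h$, even when the score is not affine in $\gamma$. So whenever this linear map is bounded, (1) has the form above up to constant factors in the radii.

**Definition 4.1.** The constraints are *decomposable* if the $L_j$ are orthogonal projections of $L^2(\hat P)$ with mutually orthogonal ranges $\mathcal H_j$, with $\sum_jL_j=\Pi$ and $\|L_j\|_{L^\infty\to L^\infty}\le C_\Pi$.

The main case is $O=(O^1,\dots,O^J)$, with one estimate $\hat p_j$ for each conditional density $p_j(o^j\mid o^{<j})$. Take $L_jh=\hat{\mathbb E}[h\mid O^{\le j}]-\hat{\mathbb E}[h\mid O^{<j}]$. Then
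$$p_j/\hat p_j-1=\frac{L_jh}{1+\hat{\mathbb E}[h\mid O^{<j}]}.$$
For $b\le1/2$, the norm $\|L_jh\|$ is thus within a factor two of the relative error of $\hat p_j$. A component with no accuracy guarantee has $\epsilon_j=b$.

### 4.2 The functional and its two moduli

**Assumption 4.1.** There are $\phi\in\mathcal H$, a bounded self-adjoint operator $A$ on $\mathcal H$, and $\Delta\ge0$ such that
$$\chi_2(h)=\chi(\hat P)+\langle\phi,h\rangle+\langle h,Ah\rangle$$
satisfies $|\chi(P_h)-\chi_2(h)|\le s^3\Delta$ whenever $0<s\le1$, $h\in s\,\mathcal U$ and $h\ge-1$.

We call $\chi$ *quadratic* if $\Delta=0$. We extend $A$ by zero on $\mathcal H^\perp$ and call it the Hessian. Define
$$\begin{aligned}\omega_1&=\sup\{|\langle\phi,w\rangle|+|\langle h,Aw\rangle|:\ h,w\in\mathcal U,\ \|w\|\le n^{-1/2}\},\\ \omega_2&=\sup\{|\langle A,\Gamma\rangle|:\ \Gamma\in\operatorname{conv}\{u\otimes v:u,v\in\mathcal U\},\ \|\Gamma\|_{\rm HS}\le n^{-1}\},\end{aligned}$$
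and let $\mathcal R_n=\omega_1+\omega_2$. The first modulus is at most $(\|\phi\|+b\|A\|_{\rm op})n^{-1/2}$. By Lemma A.1, the second is
$$\omega_2=\min_K\Big\{\sup_{u,v\in\mathcal U}|\langle u,(A-K)v\rangle|+\|K\|_{\rm HS}/n\Big\}.\tag{4}$$
The definitions also give
$$s^2\mathcal R_n(\mathcal U)\le\mathcal R_n(s\,\mathcal U)\le\mathcal R_n(\mathcal U),\qquad0<s\le1.\tag{5}$$
Constant factors in $b$ and the radii are therefore immaterial.

## 5 General error rates of second-order debiasing estimators

Let $K$ be a symmetric minimizer in (4), and split the sample in half.

1. *Recalibrate.* From the first half compute $\hat k=\mathbb P_nK(\cdot,O)-K1$. Choose $\tilde h\in\mathcal U$ minimizing $\|K\tilde h-\hat k\|$ to within $\|K\|_{\rm HS}/\sqrt n$. Let $\tilde P=(1+\tilde h)\hat P$, which may be a signed measure.
2. *Choose the linear score.* Let $f$ minimize $\sup_{w\in\mathcal U}|\langle\phi+2A\tilde h-f,w\rangle|+\|f\|/\sqrt n$.
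3. *Debias.* On the second half, with $\mathbb U_n$ the average over distinct pairs, set
$$\hat\chi=\chi_2(\tilde h)+(\mathbb P_n-\tilde P)f+\mathbb U_n\tilde K,\qquad\tilde K(x,y)=\iint K\,d(\delta_x-\tilde P)\,d(\delta_y-\tilde P).$$

The first step controls the nondegenerate part of the variance of the U-statistic.

**Theorem 5.1 (Second-order debiasing upper bound).** Under Assumption 4.1,
$$\sup_{P\in\mathcal M}\big(\mathbb E_P(\hat\chi-\chi(P))^2\big)^{1/2}\le C\,\mathcal R_n+\Delta,$$
where $C$ depends only on $\max(b,1)$.

The proof is in Appendix B.

## 6 Optimality of second-order debiasing: the general case

### 6.1 Main lower bound results

Put $\Lambda=1$ for decomposable constraints, and $\Lambda=1+\log(b/\min_j\epsilon_j)$ otherwise.

**Theorem 6.1 (Minimax lower bound).** Under Assumption 4.1,
$$\mathfrak M_n\ge c\,\frac{\mathcal R_n}\Lambda\,\min\Big\{1,\frac{\mathcal R_n}{\Lambda\Delta}\Big\}^2,$$
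where $c>0$ depends only on $J$, $C_\Pi$ and $\max(b,1)$, and the minimum is one if $\Delta=0$. In particular, for decomposable constraints,
$$\boxed{\ \mathfrak M_n\asymp\omega_1+\omega_2\ }$$
for every quadratic functional, and more generally whenever $\Delta\lesssim\mathcal R_n$. The lower bound also holds for the minimax $3/4$-quantile of the absolute error, with $\Lambda$ replaced by $\Lambda\log(e\Lambda)$.

The proof is in Appendix C. The theorem assumes no slices, no atomless covariate and no invariant directions.

For decomposable constraints, let $A_{jk}=L_jAL_k$. Define $\omega^{jk}$ like $\omega_2$, but with $u\in\mathcal U\cap\mathcal H_j$ and $v\in\mathcal U\cap\mathcal H_k$. Since $\Gamma=\sum_{j,k}(L_j\otimes L_k)\Gamma$ and $L_j\mathcal U\subseteq C_\Pi(\mathcal U\cap\mathcal H_j)$,
$$\max_{j,k}\omega^{jk}\le\omega_2\le C_\Pi^2\sum_{j,k}\omega^{jk}.\tag{6}$$
So each pair of nuisances can be studied separately.

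**Corollary 6.2 (Spectral formula).** Suppose $A_{jk}=\sum_i\sigma_i\,e_i\otimes f_i$ for orthonormal systems $(e_i)\subset\mathcal H_j$ and $(f_i)\subset\mathcal H_k$ that are uniformly bounded by $C_1$. With constants depending only on $C_1$,
$$\omega^{jk}\asymp\epsilon_j\epsilon_k\,\bar\sigma\big(\lceil n^2\epsilon_j^2\epsilon_k^2\rceil\big).$$

Call a block *essential* if it is not compact as a map from $L^\infty$ to $L^1$.

**Corollary 6.3 (When first-order debiasing is optimal).** Fix $\hat P$, $\chi$ and decomposable maps $L_j$, and let $b\le1/2$. Constants may depend on these objects.

1. If $A_{jk}$ is essential, then $\omega^{jk}\asymp\epsilon_j\epsilon_k$ for all $n$ and all radii. Otherwise $\omega^{jk}\to0$ as $n\to\infty$ with the radii fixed.
2. Let $\chi$ be quadratic and fix $b$. The first-order estimator $\chi(\hat P)+\mathbb P_n\phi$ has worst-case error $O(\mathfrak M_n+n^{-1/2})$, uniformly in $n$ and the radii, if and only if the following holds: for every nonzero block $A_{jk}$, either it is essential or both $A_{jj}$ and $A_{kk}$ are.
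3. Let $J=1$ and suppose $|\chi(P_h)-\chi_2(h)|\le C\|h\|_\infty\|h\|^2$ for $\|h\|_\infty\le1/2$. Then $\mathfrak M_n\gtrsim\epsilon_1^2$ uniformly in $n$ and $\epsilon_1\le b\le1/2$ if and only if $A$ is essential.

The next result shows that the logarithm is needed, and that the formula is special to order two.

**Proposition 6.4 (Limits of the formula).** For all large $n$:

1. There is a quadratic problem with $J=1$, $b=1/2$ and $\epsilon_1=n^{-1/2}$ in which $\omega_2\ge1/4$ but $\mathfrak M_n\lesssim1/\log n$.
2. There is a cubic form on a decomposable $\mathcal U$ with $\mathfrak M_n\lesssim\sqrt{\log n/n}$, although it takes the value $1/8$ on a tensor in $\operatorname{conv}\{h^{\otimes3}:h\in\mathcal U\}$ of $L^2$ norm at most $n^{-3/2}$.

These three results are proved in Appendix D.

### 6.2 Proof overview

**The mean of an accurate estimator is flat.** Suppose $T$ has error at most $r$, and let $F(h)=\mathbb E_{P_h}T$. Then $F$ is within $r$ of $\chi$, and its Hessian has Hilbert–Schmidt norm $O(nr)$. We must transfer this bound from $F$ to $A$, although uniform closeness says nothing pointwise about derivatives.

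**Gaussian interpolation compares Hessians.** Take $h$ to be the sum of two Gaussian fields, and vary only their cross-covariance $t\Gamma$. The change in the mean of $\chi-F$ is at most $2r$. It is also an average of the Hessian of $\chi-F$ against $\Gamma$. No concentration of $\chi$ is needed.

**Truncation errors are absorbed.** We truncate the fields and cut off draws outside $\mathcal U$. Each resulting error is a small multiple of a feasible value of a semidefinite relaxation of $\omega_2$. We start from a near-maximizer of that relaxation, so the errors cost only a fixed fraction of the main term.

## 7 Instantiating the bounds

### 7.1 Local functionals

Suppose $Z_1$ is atomless and $u\in\mathcal H_j$, $v\in\mathcal H_k$ are bounded. Suppose also that every sign function $r(Z_1)$ satisfies
$$ru\in\mathcal H_j,\qquad rv\in\mathcal H_k,\qquad\langle ru,A(rv)\rangle=\langle u,Av\rangle\ne0.$$
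This is the property that slicing supplies. Lemma A.4 with independent symmetric signs gives $\omega^{jk}\gtrsim\epsilon_j\epsilon_k$ for all $n$, so the block is essential. This explains why only products of the errors appear in (2).

For example, take the set $\mathcal U$ and the notation of Appendix E.1. The ATE has quadratic term $-\int[uv]$ and $\Delta\lesssim\epsilon_m\epsilon_g$. The log-odds difference has quadratic term
$$\int\big[-\operatorname{logit}'(\hat g)\,uv+\tfrac12\operatorname{logit}''(\hat g)\,u^2\big]$$
and $\Delta\lesssim\epsilon_m\epsilon_g+\epsilon_g^2$. Its diagonal block is essential unless $\hat g\equiv1/2$. Theorems 5.1 and 6.1 thus recover the two rates in (2) for these estimands.

### 7.2 Noisy policy under covariate shift

We return to Example 1.2 on the torus, with a known training design. Each observation carries an observed fair coin $S$. If $S=1$, we see a uniform $Z$ and $Y\sim\mathrm{Bernoulli}(\gamma(Z))$. If $S=0$, we see $Z$ with density $q$.

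Let $W$ be a symmetric probability density with eigenvalues $\sigma_i\asymp i^{-\beta}$ in decreasing order, where $0<\beta<1/2$. The target is $\chi=\langle\gamma,W*q\rangle$, with Riesz representer $\alpha=W*q$. Assume $c\le\hat\gamma\le1-c$, $c\le\hat q\le1/c$ and $\hat\alpha=W*\hat q$.

**Theorem 7.1 (Below the doubly robust rate).** Let $\epsilon_\gamma,\epsilon_\alpha\in[n^{-1/2},1]$. Over all $(\gamma,q)$ with $q\le2/c$, $\|\gamma-\hat\gamma\|\le\epsilon_\gamma$ and $\|\alpha-\hat\alpha\|\le\epsilon_\alpha$,
$$\frac{\varrho_n}{\log n}\lesssim\mathfrak M_n\lesssim\varrho_n,\qquad\varrho_n=n^{-1/2}+\epsilon_\gamma\min\{\epsilon_\alpha,(n\epsilon_\gamma)^{-2\beta}\}.$$

The proof is in Appendix E.2. This functional is linear, has the mixed bias property, and uses the usual pair of nuisances. Even so, the product $\epsilon_\gamma\epsilon_\alpha$ can be beaten by a power of $n$.

## 8 Conclusion

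At second order, the structure-agnostic difficulty of a functional is the difficulty of approximating its Hessian by square-integrable kernels. First-order debiasing is optimal for local functionals because their Hessians admit no useful approximation.

Two questions remain. Our bounds need not match when the cubic remainder exceeds $\mathcal R_n$, and Proposition 6.4 shows that the direct third-order analogue of the formula is false. Also, the general estimator uses the radii $\epsilon_j$, and we have not determined the cost of adapting to them.

## References

- Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
- Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. *Sankhyā* 8.
- Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives. *Sankhyā A* 50.
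- Bonvini, M., Kennedy, E. H., Dukes, O. and Balakrishnan, S. (2024). Doubly-robust inference and optimality in structure-agnostic models with smoothness. arXiv:2405.08525.
- Cai, T. T. and Low, M. G. (2005). Nonquadratic estimators of a quadratic functional. *Ann. Statist.* 33.
- Chernozhukov, V. and Shi, C. (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.
- Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
- Donoho, D. L. and Nussbaum, M. (1990). Minimax quadratic estimation of a quadratic functional. *J. Complexity* 6.
- Escanciano, J. C. and Terschuur, J. R. (2026). The statistical cost of second-order orthogonality. arXiv:2611.25702.
- Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
- Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
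- Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
- Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.
- Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv preprint.
- Juditsky, A. and Nemirovski, A. (2020). Estimating linear and quadratic forms via indirect observations. *Bernoulli* 26.
- Liu, L., Mukherjee, R. and Robins, J. M. (2026). On the asymptotic inadmissibility of double machine learning estimators under structure-agnostic models. arXiv:2606.22391.
- Price, R. (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inform. Theory* 4.
- Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.
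- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
- Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

# Appendix

## A Technical lemmas

**Lemma A.1 (Duality).** Let $\mathcal C$ be a symmetric convex subset of a Hilbert space $H$, let $\lambda$ be linear on its span, and let $t>0$. If $\omega=\sup\{|\lambda(x)|:x\in\mathcal C,\|x\|\le t\}$ is finite, then
$$\omega=\min_{f\in H}\Big\{\sup_{x\in\mathcal C}|\lambda(x)-\langle f,x\rangle|+t\|f\|\Big\}.$$

*Proof.* Every $f$ gives an upper bound on $\omega$. For the converse, let $p$ be the gauge of $\mathcal C$. The functional $(x,x)\mapsto\lambda(x)$ on the diagonal of $\operatorname{span}\mathcal C\times H$ is dominated by the seminorm $(x,y)\mapsto\omega\max\{p(x),\|y\|/t\}$. By Hahn–Banach it has a dominated extension, which has the form $\lambda_0(x)+\langle f,y\rangle$. Maximizing over $x\in\mathcal C$ and $\|y\|\le t$ gives $\sup_{\mathcal C}|\lambda_0|+t\|f\|\le\omega$. ∎

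**Lemma A.2 (Information inequalities).** For $T\in L^2(\hat P^{\otimes n})$, let $F(h)=\int T\prod_t(1+h(o_t))\,d\hat P^{\otimes n}$. Suppose $h\in\mathcal H$, $\|h\|_\infty\le1/2$ and $\operatorname{Var}_{P_h}T\le r^2$. For bounded $w,u_i,v_i\in\mathcal H$,
$$|DF(h)[w]|\le\sqrt{2n}\,r\|w\|,\qquad\Big|\sum_iD^2F(h)[u_i,v_i]\Big|\le3nr\Big\|\sum_iu_i\otimes v_i\Big\|_{\rm HS}.$$

*Proof.* We have $DF(h)[w]=\mathbb E_{P_h}[T\sum_t(w/(1+h))(O_t)]$. The sum has mean zero and variance at most $2n\|w\|^2$, so Cauchy–Schwarz gives the first bound.

Let $\Gamma=\sum_iu_i\otimes v_i$ and $\Gamma_h=\Gamma/((1+h)\otimes(1+h))$. The second expression is the absolute value of $\mathbb E_{P_h}[T\sum_{t\ne t'}\Gamma_h(O_t,O_{t'})]$. Since $\Gamma$ integrates to zero under $\hat P$ in each argument, $\Gamma_h$ does so under $P_h$. The double sum therefore has mean zero and variance at most $2n^2\mathbb E_{P_h}\Gamma_h^2\le8n^2\|\Gamma\|_{\rm HS}^2$. Apply Cauchy–Schwarz again. ∎

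For $t\in[0,1]$, let $\mathbb E_t$ denote expectation over standard Gaussian vectors $\xi,\eta\in\mathbb R^N$ that are jointly Gaussian with cross-covariance $tI$. Put $\mathcal D=\sum_i\partial_{\xi_i}\partial_{\eta_i}$.

**Lemma A.3 (Localized interpolation).** Let $\mathcal E:\mathbb R^{2N}\to\mathbb R$ and $\zeta_1,\zeta_2:\mathbb R^N\to[0,1]$ be bounded $C^2$ functions with bounded first and second derivatives. Suppose $\mathbb E|\nabla\zeta_a(\xi)|^2\le1$ for $a=1,2$, and $|\mathcal E|\le r$ on $\operatorname{supp}\zeta_1\times\operatorname{supp}\zeta_2$. Then
$$\Big|\int_0^1\mathbb E_t\big[\zeta_1(\xi)\zeta_2(\eta)\,\mathcal D\mathcal E(\xi,\eta)\big]\,dt\Big|\le7r.$$

*Proof.* The product rule gives
$$\zeta_1\zeta_2\mathcal D\mathcal E=\mathcal D(\zeta_1\zeta_2\mathcal E)-\nabla\zeta_1\cdot\nabla_\eta(\zeta_2\mathcal E)-\nabla\zeta_2\cdot\nabla_\xi(\zeta_1\mathcal E)+\mathcal E\,\nabla\zeta_1\cdot\nabla\zeta_2.$$
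Write $\eta=t\xi+\sqrt{1-t^2}\,z$, with $z$ standard Gaussian and independent of $\xi$. Gaussian integration by parts gives Price's identity $\frac d{dt}\mathbb E_t\Psi=\mathbb E_t\mathcal D\Psi$. With $\Psi=\zeta_1\zeta_2\mathcal E$, it shows that the first term contributes at most $2r$.

For the second term, integration by parts in $z$ gives
$$\big|\mathbb E_t[\nabla\zeta_1\cdot\nabla_\eta(\zeta_2\mathcal E)]\big|=\frac{|\mathbb E[(\nabla\zeta_1\cdot z)\,\zeta_2\mathcal E]|}{\sqrt{1-t^2}}\le\frac r{\sqrt{1-t^2}}.$$
This integrates to $\pi r/2$. The third term is symmetric. The last contributes at most $r$ by Cauchy–Schwarz. The total is at most $(3+\pi)r$. ∎

**Lemma A.4 (Lower bound for one block).** Let the constraints be decomposable and let $M\ge n^2\epsilon_j^2\epsilon_k^2$. Take at most $M$ pairs $e_i\in\mathcal H_j$, $f_i\in\mathcal H_k$, all bounded by $C_1$, such that $\|\sum_ix_if_i\|\le C_1|x|$ for every vector $x$. Then
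$$\omega^{jk}\ge C_1^{-2}\epsilon_j\epsilon_k\Big(\frac1M\sum_i\langle e_i,Af_i\rangle^2\Big)^{1/2}.$$

*Proof.* Let $a_i=\langle e_i,Af_i\rangle$ and assume $a\ne0$. Put $x=a/(\sqrt M|a|)$, so that $\sum_i|x_i|\le1$. The functions $\epsilon_je_i/C_1$ and $\epsilon_kf_i/C_1$ lie in $\mathcal U$. Hence $\Gamma=C_1^{-2}\epsilon_j\epsilon_k\sum_ix_i\,e_i\otimes f_i$ lies in the required convex hull. Integrating first in the second argument gives $\|\Gamma\|_{\rm HS}\le\epsilon_j\epsilon_k|x|\le1/n$. Finally, $\langle A,\Gamma\rangle$ equals the stated bound. ∎

## B Proof of Theorem 5.1

Since $K$ is compact, we can choose $\tilde h$ from a countable subset of $\mathcal U$ whose image is dense in $K\mathcal U$. Fixing one $f$ for each element makes the estimator measurable.

Let $P=P_h$ and $w=h-\tilde h\in2\mathcal U$. The statistic $\hat k$ is unbiased for $Kh$. Since $dP/d\hat P\le1+b$, we have $\mathbb E\|\hat k-Kh\|^2\lesssim\|K\|_{\rm HS}^2/n$. The choice of $\tilde h$ and the triangle inequality give
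$$\mathbb E\|Kw\|^2\lesssim\|K\|_{\rm HS}^2/n.\tag{7}$$
Lemma A.1 gives
$$\sup_{w'\in\mathcal U}|\langle\phi+2A\tilde h-f,w'\rangle|+\|f\|/\sqrt n\le2\omega_1.$$

Condition on the first half of the sample. The mean of $\hat\chi$ is $\chi_2(\tilde h)+\langle f,w\rangle+\langle w,Kw\rangle$, whereas
$$\chi_2(h)=\chi_2(\tilde h)+\langle\phi+2A\tilde h,w\rangle+\langle w,Aw\rangle.$$
These differ by at most $4\omega_1+4\omega_2$.

The linear term has variance $O(\|f\|^2/n)=O(\omega_1^2)$. The first Hoeffding projection of $\tilde K$ is $Kw$ up to an additive constant, and its degenerate part equals that of $K$. So the U-statistic has conditional variance $O(\|Kw\|^2/n+\|K\|_{\rm HS}^2/n^2)$. By (7) and (4), this has expectation $O(\omega_2^2)$. Replacing $\chi_2(h)$ by $\chi(P_h)$ adds at most $\Delta$ to the error. ∎

## C Proof of Theorem 6.1

In Steps 1–5 we assume $\chi(P_h)=\chi_2(h)$ and $b\le1/2$. Let $T$ have root mean squared error at most $r$ on $\mathcal M$, and define $F$ as in Lemma A.2. For all $h\in\mathcal U$,
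$$|F(h)-\chi_2(h)|\le r,\qquad\operatorname{Var}_{P_h}T\le r^2.\tag{8}$$

**Step 1: the first modulus.** Take $h,w\in\mathcal U$ with $\|w\|\le n^{-1/2}$, and put $h_\pm=(h\pm w)/2$. Then
$$\chi_2(h_+)-\chi_2(h_-)=\langle\phi,w\rangle+\langle h,Aw\rangle.$$
Lemma A.2 along the segment gives $|F(h_+)-F(h_-)|\le\sqrt2\,r$. We may replace $h$ by $-h$, so (8) gives $\omega_1\le4r$.

**Step 2: a relaxation of the second modulus.** We introduce a finite measure space $(\Omega,\nu)$, linear maps $\iota:\mathcal H\to L^2(\nu)$ and $B:L^2(\nu)\to\mathcal H$, a Hilbertian seminorm $\|\cdot\|_*$, a bounded weight $\varpi$, and a number $\kappa\ge1$. In the decomposable case, $u^j$ denotes the restriction of $u$ to the $j$th copy.

| | Decomposable case | General case |
|---|---|---|
| $(\Omega,\nu)$ | $J$ disjoint copies of the sample space, each with measure $\hat P$ | the sample space with $\hat P$ |
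| $\iota h$ | $(L_1h,\dots,L_Jh)$ | $h$ |
| $Bu$ | $\sum_jL_ju^j$ | $\Pi u$ |
| $\lVert u\rVert_*^2$ | $\sum_j\lVert u^j\rVert^2/\epsilon_j^2$ | $\sum_j\lVert L_j\Pi u\rVert^2/\epsilon_j^2$ |
| $\varpi$ | $\epsilon_j^{-2}$ on copy $j$ | $\sum_j\epsilon_j^{-2}$ |
| $\kappa^2$ | $1$ | $b^2\sum_j\epsilon_j^{-2}$ |

In both cases $\iota$ and $B$ are $L^2$ contractions and $B\iota h=h$. With $C_0=JC_\Pi$ and $\mathcal V=\{u:\|u\|_\infty\le b,\|u\|_*\le1\}$,
$$B\mathcal V\subseteq C_0\,\mathcal U,\qquad\iota\,\mathcal U\subseteq C_0\mathcal V.\tag{9}$$

Call a finite family $(u_i)$ *admissible* if $\sum_iu_i^2\le b^2$ almost everywhere and $\sum_i\|u_i\|_*^2\le1$. In both cases,
$$\|u\|_*^2\le\int\varpi u^2\,d\nu\ \text{ for all }u,\qquad\int\varpi\sum_iu_i^2\,d\nu\le\kappa^2\ \text{ for admissible }(u_i).\tag{10}$$
Put $\mathsf a(u,v)=\langle Bu,ABv\rangle$ and
$$\omega^*=\sup\Big\{\Big|\sum_i\mathsf a(u_i,v_i)\Big|:\ (u_i),(v_i)\text{ admissible},\ \Big\|\sum_iu_i\otimes v_i\Big\|_{\rm HS}\le\frac1n\Big\}.$$
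This is finite, being at most $Jb^2\|A\|_{\rm op}$. Given a convex combination $\sum_ip_i\,u_i\otimes v_i$ that is feasible for $\omega_2$, the families $\sqrt{p_i}\,\iota u_i/C_0$ and $\sqrt{p_i}\,\iota v_i/C_0$ are feasible for $\omega^*$. Hence
$$\omega_2\le C_0^2\,\omega^*.\tag{11}$$

We also need random families. Say that a finite family $(X_i)$ of bounded random elements of $L^2(\nu)$, all functions of $(\xi,\eta)$, has *size* $s$ if $\mathbb E\sum_iX_i^2\le s^2b^2$ almost everywhere and $\mathbb E\sum_i\|X_i\|_*^2\le s^2$. If $(X_i)$ and $(Y_i)$ have sizes $s$ and $s'$, then
$$\Big\|\mathbb E\sum_iX_i\otimes Y_i\Big\|_{\rm HS}\le\frac{ss'}n\quad\Longrightarrow\quad\Big|\mathbb E\sum_i\mathsf a(X_i,Y_i)\Big|\le ss'\omega^*.\tag{12}$$
For finitely valued families this is the definition of $\omega^*$, after weighting each outcome by the square root of its probability. In general, take conditional expectations along finite $\sigma$-fields increasing to $\sigma(\xi,\eta)$. Jensen's inequality preserves the sizes. The kernel and the value converge, by martingale convergence in $L^2$. Rescaling one family by a factor tending to one restores the kernel constraint, and (12) follows.

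**Step 3: truncated Gaussian fields.** Choose feasible families $(u_i)_{i\le N}$ and $(v_i)_{i\le N}$ with $\sum_i\mathsf a(u_i,v_i)\ge\frac34\omega^*$. Let $\Gamma=\sum_iu_i\otimes v_i$.

Set $R^2=1024+4\log\kappa$, and let $p$ be the probability that a standard Gaussian exceeds $R$ in absolute value. Since $p\le2e^{-R^2/2}$,
$$2/R\le1/16,\qquad\kappa\sqrt p\le1/16.$$
Fix a smooth odd function $\Phi$ with $0\le\Phi'\le1$, with $\Phi'=1$ on $[-R,R]$ and $\Phi'=0$ outside $[-2R,2R]$. Put $\bar u=(\sum_iu_i^2)^{1/2}$ and
$$G_\xi=\sum_i\xi_iu_i/\bar u,\qquad U_\xi=\bar u\,\Phi(G_\xi),$$
with $G_\xi=0$ where $\bar u=0$. The map $\xi\mapsto U_\xi$ is smooth into $L^\infty$, with bounded derivatives. Moreover
$$|U_\xi|\le2Rb,\qquad\partial_iU_\xi=\Phi'(G_\xi)\,u_i.$$

At each point of $\Omega$, $G_\xi$ is standard Gaussian or zero. So $\mathbb E(1-\Phi'(G_\xi))^2\le p$ pointwise, and (10) gives
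$$\mathbb E\sum_i\|(1-\Phi'(G_\xi))u_i\|_*^2\le\kappa^2p\le16^{-2}.\tag{13}$$
It follows that $\mathbb E\sum_i\|\partial_iU_\xi\|_*^2\le4$. Since $\Phi$ is odd, $\mathbb EU_\xi=0$. The Gaussian Poincaré inequality then gives $\mathbb E\|U_\xi\|_*^2\le4$.

Let $\varphi:[0,\infty)\to[0,1]$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$, with $|\varphi'|\le2$. Put $\zeta_1(\xi)=\varphi(\|U_\xi\|_*/R)$. Markov's inequality and the chain rule give
$$\mathbb E(1-\zeta_1)^2\le4/R^2\le16^{-2},\qquad\mathbb E|\nabla\zeta_1|^2\le16/R^2\le1.\tag{14}$$
On $\operatorname{supp}\zeta_1$ we have $U_\xi\in2R\,\mathcal V$. Define $H_\eta$, $V_\eta$ and $\zeta_2(\eta)$ from $(v_i)$ in the same way as $G_\xi$, $U_\xi$ and $\zeta_1(\xi)$.

**Step 4: absorbing the truncation error.** Consider the random multipliers
$$\mu_1=1-\zeta_1(\xi)\Phi'(G_\xi),\qquad\mu_2=1-\zeta_2(\eta)\Phi'(H_\eta).$$
We have $\mu_1=(1-\zeta_1)+\zeta_1(1-\Phi'(G_\xi))$, where $\zeta_1$ is a scalar in $[0,1]$. By (13), (14) and $p\le16^{-2}$, we get $\mathbb E\mu_1^2\le8^{-2}$ pointwise, and the family $(\mu_1u_i)$ has size $1/8$. The same holds for $\mu_2$ and $(\mu_2v_i)$.

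Since $\zeta_1\partial_iU_\xi=u_i-\mu_1u_i$ and $\zeta_2\partial_iV_\eta=v_i-\mu_2v_i$,
$$\zeta_1\zeta_2\sum_i\mathsf a(\partial_iU_\xi,\partial_iV_\eta)=\sum_i\big\{\mathsf a(u_i,v_i)-\mathsf a(\mu_1u_i,v_i)-\mathsf a(u_i,\mu_2v_i)+\mathsf a(\mu_1u_i,\mu_2v_i)\big\}.$$
The mean kernels of the last three terms are $\Gamma(x,y)$ multiplied by $\mathbb E\mu_1(x)$, $\mathbb E\mu_2(y)$ and $\mathbb E_t[\mu_1(x)\mu_2(y)]$. Their norms are therefore at most $1/(8n)$, $1/(8n)$ and $1/(64n)$. By (12), for every $t\in[0,1]$,
$$\mathbb E_t\Big[\zeta_1\zeta_2\sum_i\mathsf a(\partial_iU_\xi,\partial_iV_\eta)\Big]\ge\Big(\frac34-\frac18-\frac18-\frac1{64}\Big)\omega^*\ge\frac{\omega^*}3.\tag{15}$$

**Step 5: comparing the Hessians.** Let $\lambda=1/(4RC_0)$ and
$$h(\xi,\eta)=\lambda B(U_\xi+V_\eta),\qquad\mathcal E=\chi_2(h)-F(h).$$
Both $\chi_2$ and $F$ are continuous polynomials on $L^\infty$, so $\mathcal E$ is smooth and bounded with bounded derivatives. By (9), $h\in\mathcal U$ on $\operatorname{supp}\zeta_1\times\operatorname{supp}\zeta_2$. There, (8) gives $|\mathcal E|\le r$.

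Since $\partial_{\xi_i}\partial_{\eta_i}h=0$, the chain rule gives
$$\mathcal D\mathcal E=2\lambda^2\sum_i\mathsf a(\partial_iU_\xi,\partial_iV_\eta)-\lambda^2\sum_iD^2F(h)[B\partial_iU_\xi,B\partial_iV_\eta].$$
The kernel in the last sum is the image under $B\otimes B$ of $\Gamma\cdot(\Phi'(G_\xi)\otimes\Phi'(H_\eta))$. Its norm is at most $\|\Gamma\|_{\rm HS}\le1/n$. By Lemma A.2, the last sum is at most $3r$ in absolute value on the product of the supports.

Lemma A.3 and (15) now give
$$\tfrac23\lambda^2\omega^*-3\lambda^2r\le7r.$$
Thus $\omega^*\lesssim R^2r\lesssim\Lambda r$. Together with (11) and Step 1, this proves
$$\mathfrak M_n\ge c_1\mathcal R_n/\Lambda,\tag{16}$$
where $c_1$ depends only on $J$ and $C_\Pi$.

**Step 6: quantiles.** We remain in the quadratic case with $b\le1/2$, and we may assume $\mathcal R_n>0$. Suppose some estimator has error at most $q$ with probability at least $3/4$, throughout $\mathcal M$. Take $k\ge3$ independent samples of size $n$, with $k$ odd. The median $T_1$ of the $k$ estimates has error above $q$ with probability at most $e^{-k/8}$.

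Let $\varrho=C\mathcal R_n$ be the bound in Theorem 5.1, and let $T_2$ be the median of $\hat\chi$ over the first three samples. Then $\Pr(|T_2-\chi|>x\varrho)\le3x^{-4}$. Project $T_1$ onto $[T_2-y\varrho,T_2+y\varrho]$. The error of the result is at most
$$\min\{|T_1-\chi|,2y\varrho\}+(|T_2-\chi|-y\varrho)_+.$$
Its root mean square is at most $q+2y\varrho e^{-k/16}+\varrho/y$. Take $y=e^{k/32}$. Since $\mathcal R_{kn}\ge\mathcal R_n/k$, inequality (16) at sample size $kn$ gives
$$\frac{c_1\mathcal R_n}{k\Lambda}\le q+3C\mathcal R_ne^{-k/32}.$$
Taking $k$ to be about a large constant times $\log(e\Lambda)$ yields $q\gtrsim\mathcal R_n/(\Lambda\log(e\Lambda))$.

**Step 7: general $b$ and $\Delta$.** Let $s\le s_0=\min\{1,1/(2b)\}$. The set $s\,\mathcal U$ has the same form as $\mathcal U$ and the same $\Lambda$. By (16), (5) and Assumption 4.1,
$$\mathfrak M_n\ge c_1s^2\mathcal R_n/\Lambda-s^3\Delta.$$
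The choice $s=\min\{s_0,c_1\mathcal R_n/(2\Lambda\Delta)\}$ proves the stated bound. The same argument applies to the quantile bound of Step 6. ∎

## D Proofs of the remaining results in Section 6

### D.1 Proof of Corollary 6.2

Let $M=\lceil n^2\epsilon_j^2\epsilon_k^2\rceil$. The lower bound is Lemma A.4.

For the upper bound, put $I=\{i:|\sigma_i|>\bar\sigma(M)\}$. By the definition of $\bar\sigma$, we have $|I|<M$ and $\sum_{i\in I}\sigma_i^2\le M\bar\sigma(M)^2$. With $K=\sum_{i\in I}\sigma_i\,e_i\otimes f_i$, Lemma A.1 gives
$$\omega^{jk}\le\epsilon_j\epsilon_k\bar\sigma(M)+\|K\|_{\rm HS}/n.$$
If $M=1$, then $K=0$. Otherwise $M\le2n^2\epsilon_j^2\epsilon_k^2$. In both cases the right side is at most $3\epsilon_j\epsilon_k\bar\sigma(M)$. ∎

### D.2 Proof of Corollary 6.3

*Part 1.* We always have $\omega^{jk}\le\|A\|_{\rm op}\epsilon_j\epsilon_k$.

Suppose $A_{jk}$ is essential. Some sequence in the unit ball of $L^\infty$ then has images that are separated in $L^1$. Pass to a subsequence that converges weakly in $L^2$, and take halved consecutive differences. This gives $|v_i|\le1$ with $v_i\to0$ weakly and $\|A_{jk}v_i\|_1\ge c>0$.

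Put $f_i=L_kv_i$ and $e_i=L_j\operatorname{sign}(A_{jk}v_i)$, so that $\langle e_i,Af_i\rangle\ge c$. Along a further subsequence, $|\langle f_i,f_{i'}\rangle|\le2^{-i-i'}$ for $i\ne i'$. Lemma A.4 then applies for every $M$ with one constant $C_1$. It gives $\omega^{jk}\gtrsim\epsilon_j\epsilon_k$, with a constant that does not depend on $b$.

Suppose instead that $A_{jk}$ is compact from $L^\infty$ to $L^1$. For each $\delta>0$, there is a conditional expectation $E$ on a finite partition with $\|(I-E)A_{jk}v\|_1\le\delta$ for all $|v|\le1$. The operator $K=EA_{jk}$ has finite rank, so $\omega^{jk}\le b^2\delta+\|K\|_{\rm HS}/n$. Hence $\omega^{jk}\to0$.

Since $\omega^{jk}=\omega^{kj}$, this also shows that $A_{jk}$ is essential exactly when $A_{kj}$ is.

*Part 2.* The estimator has standard deviation $O(n^{-1/2})$ and bias $-\langle h,Ah\rangle$. Its worst-case bias is of order $\sum_{A_{jk}\ne0}\epsilon_j\epsilon_k$. The lower bound here follows by polarization, using fixed bounded $u\in\mathcal H_j$ and $v\in\mathcal H_k$ with $\langle u,Av\rangle\ne0$.

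If the condition holds, this sum is $O(\mathfrak M_n)$, by Part 1, (6), Theorem 6.1 and $2\epsilon_j\epsilon_k\le\epsilon_j^2+\epsilon_k^2$.

If it fails, there is a nonzero $A_{jk}$ such that neither $A_{jk}$ nor $A_{kk}$ is essential. Take $\epsilon_k=b$, take $\epsilon_j=b\delta$ if $j\ne k$, and set all other radii to $b\delta^2$. The worst-case bias is at least of order $\delta$. By Part 1, (6) and Theorem 5.1, $\limsup_n\mathfrak M_n\lesssim\delta^2$. Let $\delta\to0$.

*Part 3.* Assumption 4.1 holds with $\Delta=Cb\epsilon_1^2$. If $A$ is essential, then $\mathcal R_n\gtrsim\epsilon_1^2\gtrsim\Delta$, and Theorem 6.1 applies. Otherwise Theorem 5.1 gives $\limsup_n\mathfrak M_n\le Cb\epsilon_1^2$, and $b$ can be arbitrarily small. ∎

### D.3 Proof of Proposition 6.4

Let $\hat P$ be uniform on $\{-1,1\}^N$, with coordinate functions $r_i$ and $N\le n^3$. Take $\Pi h=h-\hat{\mathbb E}h$ and $b=1/2$. From half of the sample, choose $\tilde h\in\mathcal U$ whose coefficients $\langle\tilde h,r_i\rangle$ are closest in $\ell_\infty$ to the sample means of the $r_i$. By Hoeffding's inequality, with probability at least $1-1/n$,
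$$\max_i|\langle h-\tilde h,r_i\rangle|\le t_n:=C\sqrt{\log n/n}.\tag{17}$$
In both parts below, the complementary event adds $O(n^{-1/2})$ to the error.

*Part 1.* Let $N=n^2$, let $A$ be the projection onto the span of the $r_i$, and take $\chi=\langle h,Ah\rangle$ and $L_1=\Pi-A$. The kernel $N^{-1}\sum_i(r_i/2)^{\otimes2}$ shows that $\omega_2\ge1/4$.

Put $w=h-\tilde h$ and $s=\|Aw\|$. On the second half of the sample, the estimator $2\mathbb P_n(A\tilde h)-\|A\tilde h\|^2$ has bias $-s^2$ and variance $O(1/n)$.

We have $|w|\le1$ and $\|w-Aw\|\le2n^{-1/2}$, so $\hat P(Aw>2)\le4/n$. On the event (17), the Berry–Esseen theorem gives
$$\hat P(Aw>2)\ge\Pr\big(\mathcal N(0,1)>2/s\big)-t_n/s.$$
If $s^2\ge8/\log n$, the right side is at least $n^{-1/4-o(1)}$. This is a contradiction for large $n$, so $s^2<8/\log n$ on that event.

*Part 2.* Let $N=n^3$, $L_1=\Pi$, $\epsilon_1=1/2$ and $\chi=\sum_i\langle h,r_i\rangle^3$. The tensor $N^{-1}\sum_i(r_i/2)^{\otimes3}$ has the stated properties. Since $|x^3-y^3|\le\frac32|x-y|(x^2+y^2)$, Bessel's inequality shows that the plug-in estimator at $\tilde h$ has error at most $t_n$ on the event (17). ∎

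## E Proofs for the examples

### E.1 Proofs of Theorems 3.1 and 3.2

**Coordinates.** For a function $f(a,x)$, write $[f]=f(1,\cdot)-f(0,\cdot)$. Let $\hat P$ be the law given by $(\hat m,\hat g)$, and put
$$\delta=g-\hat g,\qquad v(1,\cdot)=\frac m{\hat m}-1,\qquad v(0,\cdot)=\frac{1-m}{1-\hat m}-1,\qquad u=(1+v)\delta.$$
Let $\rho=(Y-\hat g)/(\hat g(1-\hat g))$, evaluated at $(D,X)$. Direct calculation gives
$$dP/d\hat P-1=v+u\rho,\qquad\mathbb E_P[\psi\mid X]=[u],\qquad\delta=u-v\delta=u-uv+v^2\delta.$$
Since $\tau=\hat\tau+[\delta]$, it follows that $\theta=\theta_2+\mathrm{Rem}$, where
$$\begin{aligned}\theta_2&=\langle\hat\tau,\hat w\rangle+2\langle\hat w,[u]\rangle-2\langle\hat w,[uv]\rangle+\langle[u],W*[u]\rangle,\\ \mathrm{Rem}&=2\langle\hat w,[v^2\delta]\rangle-\langle[v\delta],W*[u+\delta]\rangle.\end{aligned}$$
Convolution with $W$ is bounded on $L^\infty$, and $|u|\le|\delta|/c$. Hence
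$$|\mathrm{Rem}|\lesssim\|v\|\,\|\delta\|\,(\|v\|_\infty+\|\delta\|_\infty).\tag{18}$$

**Upper bounds.** The mean of $\hat\theta_I$ is $\langle\hat\tau,\hat w\rangle+2\langle\hat w,[u]\rangle+\langle[u],W_I[u]\rangle$. On the model, $\|v\|\lesssim\epsilon_m$ and $\|u\|+\|\delta\|\lesssim\epsilon_g$, and all three functions are bounded. By (18), the bias is $O(\epsilon_m\epsilon_g+\epsilon_g^2\sup_{i\notin I}|\sigma_i|)$.

The variables $\psi$ and $\hat w(X)$ are bounded, and $\|W_I\|_{\rm op}\le\|W\|_{\rm TV}$. The Hoeffding decomposition therefore bounds the variance by $O(n^{-1}+n^{-2}\sum_{i\in I}\sigma_i^2)$. This proves Theorem 3.1.

Take $M=\lceil n^2\epsilon_g^4\rceil$ and $I=\{i:|\sigma_i|>\bar\sigma(M)\}$. The computation in Appendix D.1 gives the upper bound in (3).

**Lower bound.** Use the decomposable maps
$$L_1h=\hat{\mathbb E}[h\mid D,X]-\hat{\mathbb E}[h\mid X],\qquad L_2h=h-\hat{\mathbb E}[h\mid D,X],$$
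with $\Pi=L_1+L_2$. For $h=v+u\rho$ they return $v$ and $u\rho$. Take $b=\sqrt c/2$, $\epsilon_1=b\epsilon_m$ and $\epsilon_2=b\epsilon_g$.

For $h\in\mathcal U$, the law $P_h$ has uniform $X$. It satisfies $|v|\le1/2$, $\|m-\hat m\|\le\|v\|$ and $|\delta|\le2|u\rho|$. So it belongs to the model of Section 3. By (18), Assumption 4.1 holds with $\chi_2=\theta_2$ and $\Delta\lesssim\epsilon_m\epsilon_g$.

We now bound $\mathcal R_n$ from below in three ways.

- A small constant multiple of $n^{-1/2}\operatorname{sign}(\hat w(X))D\rho$ lies in $\mathcal U$. It gives $\omega_1\gtrsim n^{-1/2}\|\hat w\|_1$.
- Let $r_i(X)$ be independent symmetric signs. Apply Lemma A.4 to the functions $r_i(X)(D-\hat m(X))\in\mathcal H_1$ and $r_i(X)\operatorname{sign}(\hat w(X))D\rho\in\mathcal H_2$. Each pair has Hessian value $-\int|\hat w|(1-\hat m)$. Hence $\omega^{12}\gtrsim\epsilon_m\epsilon_g\|\hat w\|_1$.
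- Apply Lemma A.4 with both functions equal to $e_i(X)D\rho\in\mathcal H_2$. The Hessian values are $\sigma_i$. Hence $\omega^{22}\gtrsim\epsilon_g^2\bar\sigma(M)$.

In the last two cases the functions are an orthonormal system in $X$ times one bounded function, so the hypotheses of the lemma hold with $C_1$ depending only on $c$.

Thus $\mathcal R_n$ is at least a constant times the right side of (3). In particular $\Delta\lesssim\mathcal R_n$, and Theorem 6.1 completes the proof. ∎

### E.2 Proof of Theorem 7.1

With $\rho=(Y-\hat\gamma)/(\hat\gamma(1-\hat\gamma))$, the perturbation is
$$h=S(\gamma-\hat\gamma)\rho+(1-S)(q-\hat q)/\hat q.$$
Take $\Pi h=S(h-\hat{\mathbb E}[h\mid S,Z])+(1-S)(h-\hat{\mathbb E}[h\mid S])$. The maps $h\mapsto\gamma-\hat\gamma$ and $h\mapsto q-\hat q$ are bounded and linear on $\mathcal H$.

Let $L_1h$ and $L_2h$ be constant multiples of $\gamma-\hat\gamma$ and $W*(q-\hat q)$. For a suitable constant $b$, the model then lies between the models given by $s\,\mathcal U$ and $\mathcal U$, where $s>0$ is a constant. The functional is quadratic, with
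$$\langle h,Ah\rangle=\langle\gamma-\hat\gamma,W*(q-\hat q)\rangle,$$
and $\Lambda\lesssim\log n$. By (5) and Theorems 5.1 and 6.1, it suffices to show $\mathcal R_n\asymp\varrho_n$.

Boundedness gives $\omega_1\lesssim n^{-1/2}$. Shifting $\gamma$ by a small multiple of $n^{-1/2}$ gives the reverse bound.

Let $M=\lceil n^2\epsilon_\gamma^2\rceil$. In (4), the choice $K=0$ gives $\omega_2\lesssim\epsilon_\gamma\epsilon_\alpha$. Keeping the first $M$ eigenfunctions of $W$ gives
$$\omega_2\lesssim\epsilon_\gamma M^{-\beta}+M^{1/2-\beta}/n\asymp\epsilon_\gamma M^{-\beta}.$$

For the lower bound, let $a=\min\{1,\epsilon_\alpha M^\beta\}$. For $M<i\le2M$ and a small constant $c'$, put
$$u_i=c'\epsilon_\gamma\,S\,e_i(Z)\rho,\qquad v_i=c'a\,(1-S)\,e_i(Z)/\hat q(Z).$$
These lie in $\mathcal U$, since $e_i$ is bounded, has integral zero, and satisfies $\|W*e_i\|\lesssim M^{-\beta}$. The kernel $\Gamma=M^{-1}\sum_iu_i\otimes v_i$ has $\|\Gamma\|_{\rm HS}\le\epsilon_\gamma/\sqrt M\le1/n$. Finally,
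$$\langle A,\Gamma\rangle\asymp\epsilon_\gamma\,aM^{-\beta}=\epsilon_\gamma\min\{\epsilon_\alpha,M^{-\beta}\}.$$
Since $M^{-\beta}\asymp(n\epsilon_\gamma)^{-2\beta}$, this proves $\mathcal R_n\asymp\varrho_n$. ∎
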